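\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,parskip,geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\pto}{\xrightarrow[n\rightarrow\infty]{\textup{p}}}
\newcommand{\dto}{\xrightarrow[n\rightarrow\infty]{\textup{d}}}
\newcommand{\Nto}{\xrightarrow[N_{1},N_{2}\rightarrow\infty]{}}

\title{A Short Proof of the Limit Theorem for Estimators of a
Curie-Weiss Model with Interacting Groups}
\author{Claude}
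\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ballesteros, Franco Cordova, Guillen, and Toth studied the
consistency and asymptotic normality of two estimators for a Curie-Weiss
model with two interacting groups of voters. We give a short, self-contained
proof of their main theorem, including the large-population limit on which it
rests. At high temperature, this limit follows from the central limit theorem
for fair coins. At low temperature, it follows from the strict concavity of
the mean-field functional in the squares of the voting margins. The theorem
as originally printed fails for certain parameters. We determine these
exactly and prove it for all others.
\end{abstract}

\section{Introduction}

Mean-field ferromagnets are among the simplest systems with a phase
transition. In the Curie-Weiss model, all pairs of binary spins are coupled
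with the same strength. The sum of the spins has Gaussian fluctuations about
zero at high temperature and is of macroscopic size at low temperature (see
\cite{Ellis}). If the spins are read as votes, it is natural to divide the
population into groups and to let the coupling between two voters depend on
their groups. The asymptotic behaviour of such multi-group models was
analysed in \cite{GC,FC,KLSS,KT20,KT22}. For the problem of recovering the
couplings from data, see \cite{FVC} and, in the case of independent groups,
\cite{BNT}.

Ballesteros, Franco Cordova, Guillen, and Toth \cite{BFGT} recently treated
two interacting groups. Their main result, \cite[Theorem 5.2]{BFGT}, concerns
two estimators, one for each regime, built from the sample second moments of
the group voting margins. It says that they are asymptotically normal and
become consistent as the population grows. The difficulty lies in the
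large-population limit of the second moments,
\cite[Proposition 3.3]{BFGT}, for which the authors give a sketch following
Kirsch and Toth \cite{KT20}. That proof writes the measure as an integral by
the Hubbard-Stratonovich transformation, evaluates correlations between votes
by Laplace's method, and sums them by counting multi-indices. At low
temperature, it also has to locate the points where the integral
concentrates. This is done in \cite[Section 3.2.3]{KT20} by solving the
critical point equations for two implicit curves, proving their concavity,
computing their slopes at zero and at infinity, and counting their
intersections in several cases. The analytic treatments \cite{FC,KLSS} obtain
limit laws without the combinatorics, but the low temperature limit still
requires the solution of the same optimisation problem (cf.\ the discussion
in \cite[Section 3.3]{KT22}).

The present article gives a complete proof without an integral
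representation, correlation asymptotics, or critical point equations. We
regard the model as a reweighting of fair coin tosses.
\begin{enumerate}
\item At high temperature, the weight grows more slowly than the tails of the
coin tosses decay. The central limit theorem for the coins therefore gives
the limit of the second moments directly.
\item At low temperature, the margins per voter concentrate at the maximisers
of an explicit function $F$. Given two maximisers, we evaluate $F$ at their
coordinatewise root mean square. The resulting inequality, \eqref{eq:key}
below, shows that they agree up to sign.
\end{enumerate}
The tools are classical. The view of the Curie-Weiss model as a change of
measure from independent spins is developed, for example, in \cite{MN}, and
concentration by means of Stirling's formula is the textbook large deviation
argument \cite{Ellis}. The root mean square is borrowed from the calculus of
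variations, where convexity in the square of the unknown is called hidden
convexity; see Benguria, Brezis, and Lieb \cite{BBL} and the general account
in \cite{BFMST}. Its counterpart for fixed point equations is the uniqueness
theory for concave operators \cite{Kr}. Our contribution is the application
of this device to the present model and the short proof that results.

Some care is needed with the statement. The estimators in \cite{BFGT} include
a rule which selects the regime from the sample, and the proof given there
tacitly assumes that the rule selects correctly. It does not always do so,
even for large samples. Moreover, the low temperature limit depends on the
relative group sizes. We make the required conditions explicit and show that
the printed statements are false without them, so no valid case of the
original theorem is lost.

Sections \ref{sec:model} to \ref{sec:estimation} introduce the model, the
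sample, and the estimators. Section \ref{sec:results} states the theorem and
the necessity of its conditions, and Section \ref{sec:proofs} contains the
proofs. The textbook facts we use are listed in the Appendix. None of them
concerns interacting spins.

\section{\label{sec:model}The Curie-Weiss Model}

The population consists of two groups with $N_{1},N_{2}\in\IN$ members, and
$N\coloneqq N_{1}+N_{2}$. Voter $i$ of group $\lambda\in\{1,2\}$ casts the
vote $X_{\lambda,i}\in\{-1,1\}$.

\begin{notation}
For symmetric matrices, $A>B$ and $A\geq B$ mean that $A-B$ is positive
definite and positive semi-definite, respectively. Vectors are columns, and
$I$ is the identity matrix. Under $\IP_{0}$, with expectation $\IE_{0}$, the
votes are independent and uniform on $\{-1,1\}$.
\end{notation}

\begin{defn}
The voting margins are $S_{\lambda}\coloneqq\sum_{i=1}^{N_{\lambda}}X_{\lambda,i}$.
With $S\coloneqq(S_{1},S_{2})^{\top}$ and
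$\bN\coloneqq\operatorname{diag}(\sqrt{N_{1}},\sqrt{N_{2}})$, we set
\[
W\coloneqq\bN^{-1}S=\left(\frac{S_{1}}{\sqrt{N_{1}}},\frac{S_{2}}{\sqrt{N_{2}}}\right)^{\top},
\qquad
Y\coloneqq\bN^{-2}S=\left(\frac{S_{1}}{N_{1}},\frac{S_{2}}{N_{2}}\right)^{\top}.
\]
\end{defn}

\begin{defn}
\label{def:model}Let $J>0$ be a symmetric $2\times2$ matrix. The Curie-Weiss
measure $\IP$ with coupling matrix $J$ is given by
\[
\frac{\textup{d}\IP}{\textup{d}\IP_{0}}\coloneqq Z^{-1}e^{W^{\top}JW/2},
\qquad Z\coloneqq\IE_{0}\,e^{W^{\top}JW/2},
\]
and $\IE$ denotes its expectation. The \emph{high temperature regime} is the
case $I-J>0$. The \emph{low temperature regime} is the case in which
$I-J\geq0$ fails, that is, $J$ has an eigenvalue greater than 1.
\end{defn}

This is the measure of \cite[Definition 2.2]{BFGT}, whose Hamiltonian equals
$-W^{\top}JW/2$.

\section{\label{sec:sampling}Sampling}

We observe $n$ independent voting configurations with law $\IP$ and mark the
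$t$-th by a superscript $(t)$. The dependence on $N_{1},N_{2}$, and $n$ is
mostly suppressed.

\begin{defn}
The sample second moments are
\[
T\coloneqq\frac{1}{n}\sum_{t=1}^{n}S^{(t)}S^{(t)\top},\qquad
\hat{\Sigma}\coloneqq\bN^{-1}T\bN^{-1}=\frac{1}{n}\sum_{t=1}^{n}W^{(t)}W^{(t)\top}.
\]
\end{defn}

\begin{defn}
We set $\Sigma\coloneqq\IE\,WW^{\top}$, $\tilde{J}\coloneqq I-\Sigma^{-1}$,
and $\tilde{m}\coloneqq\IE\,YY^{\top}$.
\end{defn}

Here $\Sigma>0$, because $W$ takes each of the linearly independent values
$(\sqrt{N_{1}},\pm\sqrt{N_{2}})^{\top}$ with positive probability. The next
proposition is the core of the theorem and is proved in Section
\ref{subsec:prop}.

\begin{prop}
\label{prop:moments}Let $N_{1},N_{2}\rightarrow\infty$. In the high
temperature regime, $\Sigma\rightarrow(I-J)^{-1}$. In the low temperature
regime, assume that
\begin{equation}
J_{1,2}\neq0,\qquad
\text{the limits }\alpha_{\lambda}\coloneqq\lim N_{\lambda}/N\text{ exist},\qquad
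J_{\lambda,\lambda}>1\text{ if }\alpha_{\lambda}=1.\tag{P}\label{eq:P}
\end{equation}
Then $\tilde{m}\rightarrow mm^{\top}$ for a unique $m\in\IR^{2}$ with
$m_{1}>0$. The coordinate $m_{2}$ is non-zero and has the sign of $J_{1,2}$.
\end{prop}

The first two conditions in \eqref{eq:P} are also assumed in \cite{BFGT}, in
Proposition 3.3 and Section 7.3, respectively. The third is void unless one
group is a vanishing fraction of the population.

\section{\label{sec:estimation}Estimation of $J$}

Replacing expectations by sample means in $\tilde{J}$ and $\tilde{m}$ gives
\[
\hat{J}^{\circ}\coloneqq I-\hat{\Sigma}^{-1},\qquad
\hat{m}^{\circ}\coloneqq\bN^{-2}T\bN^{-2}=\frac{1}{n}\sum_{t=1}^{n}Y^{(t)}Y^{(t)\top},
\]
where we put $\hat{J}^{\circ}\coloneqq0$ if $\hat{\Sigma}$ is singular. In
\cite[Definitions 4.1 and 4.2]{BFGT}, the first formula is used if $T$ is
invertible and $I-\bN T^{-1}\bN>0$, and the second otherwise. Since
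$\hat{\Sigma}\geq0$, this condition is equivalent to $\hat{\Sigma}>I$.

\begin{defn}
Let $A_{n}\coloneqq\{\hat{\Sigma}>I\}$. The estimators are
\[
\hat{J}\coloneqq\begin{cases}
\hat{J}^{\circ} & \text{on }A_{n},\\
\ell & \text{otherwise},
\end{cases}\qquad
\hat{m}\coloneqq\begin{cases}
0 & \text{on }A_{n},\\
\hat{m}^{\circ} & \text{otherwise}.
\end{cases}
\]
The symbol $\ell$ reports low temperature and is not regarded as close to any
matrix.
\end{defn}

The rule selects the correct regime with probability tending to 1 precisely
under the following conditions, the first for high and the second for low
temperature:
\begin{gather}
\Sigma>I,\text{ or equivalently }\tilde{J}>0;\tag{H}\label{eq:H}\\
\Sigma\geq I\text{ fails, or }\min\{N_{1},N_{2}\}=1.\tag{L}\label{eq:L}
\end{gather}

\section{\label{sec:results}Theoretical Results}

\begin{notation}
The letters p and d above an arrow indicate convergence in probability and in
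distribution, and $\mathcal{N}(0,C)$ is the centred normal law with covariance
matrix $C$. For a symmetric $2\times2$ matrix $B$, let
$\underline{B}\coloneqq(B_{1,1},B_{2,2},B_{1,2})^{\top}$.
\end{notation}

The following is \cite[Theorem 5.2]{BFGT} with its conditions made explicit.

\begin{thm}
\label{thm:main}Let $N_{1},N_{2}\in\IN$ and $J>0$. In the high temperature
regime:
\begin{enumerate}
\item Under \eqref{eq:H}, $\hat{J}\pto\tilde{J}$.
\item $\tilde{J}\Nto J$. In particular, \eqref{eq:H} holds once $N_{1}$ and
$N_{2}$ are large enough.
\item Under \eqref{eq:H},
$\sqrt{n}\,(\underline{\hat{J}}-\underline{\tilde{J}})\dto\mathcal{N}(0,C)$,
where $C>0$ is the covariance matrix of $(U_{1}^{2},U_{2}^{2},U_{1}U_{2})$ for
$U\coloneqq\Sigma^{-1}W$.
\end{enumerate}
In the low temperature regime:
\begin{enumerate}
\item Under \eqref{eq:L}, $\hat{m}\pto\tilde{m}$.
\item Under \eqref{eq:P}, $\tilde{m}\Nto mm^{\top}$, with $m$ as in
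Proposition \ref{prop:moments}.
\item Under \eqref{eq:L},
$\sqrt{n}\,(\underline{\hat{m}}-\underline{\tilde{m}})\dto\mathcal{N}(0,D)$,
where $D$ is the covariance matrix of $(Y_{1}^{2},Y_{2}^{2},Y_{1}Y_{2})$.
\end{enumerate}
For $\hat{J}^{\circ}$ and $\hat{m}^{\circ}$ in place of $\hat{J}$ and
$\hat{m}$, the limits in statements 1 and 3 hold without \eqref{eq:H} and
\eqref{eq:L}, and $C>0$ if and only if $N_{1},N_{2}\geq2$.
\end{thm}

\begin{rem}
The derivative $\Delta$ of $B\mapsto I-(\bN B\bN)^{-1}$ at $\tilde{m}$ maps
$YY^{\top}$ to $UU^{\top}$. Hence $C=\Delta D\Delta^{\top}$, which is the
delta method formula \cite[(7.3)]{BFGT}. There the map is written in terms of
the unscaled statistic $T$ and differentiated at $\tilde{J}$; both should be
read as above.
\end{rem}

The next lemma is not used in the proof of the theorem. It shows that the
conditions exclude only cases in which the assertions are false.

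\begin{lem}
\label{lem:sharp}The conditions of Theorem \ref{thm:main} are necessary in the
following sense.
\begin{enumerate}
\item Statements 1 and 3 are false whenever \eqref{eq:H} fails at high
temperature or \eqref{eq:L} fails at low temperature. Both situations occur.
\item Consider the low temperature regime. If $J_{1,2}=0$, or if
$\alpha_{\lambda}=1$ and $J_{\lambda,\lambda}\leq1$ for some $\lambda$, then an
entry of $\tilde{m}$ tends to 0, which rules out a limit $mm^{\top}$ with
$m_{1}m_{2}\neq0$. If $J_{1,2}\neq0$, then $\tilde{m}$ has no limit as
$N_{1},N_{2}\rightarrow\infty$ with unrestricted ratio.
\end{enumerate}
\end{lem}

\section{\label{sec:proofs}Proofs of the Results from Sections
\ref{sec:sampling} and \ref{sec:results}}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{\label{subsec:st1}Statement 1}

The law of large numbers gives $\hat{m}^{\circ}\rightarrow\tilde{m}$ and
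$\hat{\Sigma}\rightarrow\Sigma>0$ in probability, and hence
$\hat{J}^{\circ}\rightarrow\tilde{J}$. It also gives $\IP(A_{n})\rightarrow1$
if $\Sigma>I$, and $\IP(A_{n})\rightarrow0$ if $\Sigma\geq I$ fails. If
$N_{\lambda}=1$, then $\hat{\Sigma}_{\lambda,\lambda}=1$ and $A_{n}$ is empty.
Thus, with probability tending to 1, $\hat{J}=\hat{J}^{\circ}$ under
\eqref{eq:H} and $\hat{m}=\hat{m}^{\circ}$ under \eqref{eq:L}. This proves
statement 1 and reduces statement 3 to the case of $\hat{J}^{\circ}$ and
$\hat{m}^{\circ}$.

\subsubsection{Statement 2}

This is Proposition \ref{prop:moments}, since $\Sigma\rightarrow(I-J)^{-1}$
implies $I-\Sigma^{-1}\rightarrow J$.

\subsubsection{\label{subsec:st3}Statement 3}

For the sample mean $\hat{m}^{\circ}$, the claim is the central limit theorem.
By the same theorem, $\sqrt{n}\,(\hat{\Sigma}-\Sigma)$ converges in
distribution to a centred Gaussian symmetric matrix $\Gamma$ whose entries have
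the same covariances as those of $WW^{\top}$. With probability tending to 1,
$\hat{\Sigma}$ is invertible, so by Slutsky's lemma
\[
\sqrt{n}\,(\hat{J}^{\circ}-\tilde{J})
=\hat{\Sigma}^{-1}\sqrt{n}\,(\hat{\Sigma}-\Sigma)\,\Sigma^{-1}
\dto\Sigma^{-1}\Gamma\,\Sigma^{-1}.
\]
The limit has the covariances of $\Sigma^{-1}WW^{\top}\Sigma^{-1}=UU^{\top}$,
as claimed.

It is non-degenerate if and only if $\Gamma$ is, that is, if and only if
$aS_{1}^{2}+bS_{2}^{2}+cS_{1}S_{2}$ is constant only for $a=b=c=0$. All
configurations have positive probability, so reversing the votes of group 2
shows that constancy forces $c=0$. If $N_{1},N_{2}\geq2$, each
$S_{\lambda}^{2}$ can be changed while the other is kept fixed, and so $a=b=0$.
If $N_{\lambda}=1$, which \eqref{eq:H} excludes, then $S_{\lambda}^{2}$ is
constant. \qed

\subsection{\label{subsec:prop}Proof of Proposition \ref{prop:moments}}

\subsubsection{High Temperature Regime}

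Under $\IP_{0}$, the coordinates of $W$ are independent, and $W$ converges in
distribution to a standard normal vector $G$. Choose $c\in(0,1)$ with $J<cI$.
By Hoeffding's inequality,
\[
\IE_{0}\,e^{cW_{\lambda}^{2}/2}
=1+\int_{0}^{\infty}ct\,e^{ct^{2}/2}\,\IP_{0}(|W_{\lambda}|>t)\,\textup{d}t
\leq1+\frac{2c}{1-c},
\]
so $\IE_{0}\,e^{c|W|^{2}/2}$ is bounded in $N_{1},N_{2}$. As
$|w|\rightarrow\infty$, we have $(1+|w|^{2})e^{w^{\top}Jw/2}=o(e^{c|w|^{2}/2})$.
Both integrands in the first quotient below are therefore uniformly
integrable, and
\[
\Sigma=\frac{\IE_{0}\,WW^{\top}e^{W^{\top}JW/2}}{\IE_{0}\,e^{W^{\top}JW/2}}
\longrightarrow
\frac{\int_{\IR^{2}}ww^{\top}e^{-w^{\top}(I-J)w/2}\,\textup{d}w}
{\int_{\IR^{2}}e^{-w^{\top}(I-J)w/2}\,\textup{d}w}=(I-J)^{-1},
\]
where we have written the expectations for $G$ in terms of its density.

\subsubsection{Low Temperature Regime}

Reversing the votes of group 2 changes the signs of $J_{1,2}$ and $Y_{2}$ and
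preserves the eigenvalues of $J$, so we may assume $J_{1,2}>0$. Uniqueness is
clear, because $mm^{\top}$ determines $m$ up to sign. For $u\in[0,1]$ and
$y\in[-1,1]^{2}$, set
\[
\varphi(u)\coloneqq\sum_{k=1}^{\infty}\frac{u^{k}}{2k(2k-1)},\qquad
F(y)\coloneqq\frac{1}{2}\sum_{\lambda,\nu}J_{\lambda,\nu}
\sqrt{\alpha_{\lambda}\alpha_{\nu}}\,y_{\lambda}y_{\nu}
-\sum_{\lambda}\alpha_{\lambda}\varphi(y_{\lambda}^{2}).
\]
The function $\varphi$ is continuous and strictly convex, and
$\varphi(u)=u/2+O(u^{2})$. Integrating the power series of
$\operatorname{artanh}s$ gives
$\varphi(s^{2})=\frac{1+s}{2}\ln(1+s)+\frac{1-s}{2}\ln(1-s)$.

\emph{Step 1: $Y$ concentrates at the maximisers of $F$.} By Definition
\ref{def:model} and Stirling's formula \eqref{eq:stirling},
\[
\IP(Y=y)=Z^{-1}e^{NF(y)+o(N)}
\]
uniformly over the at most $N^{2}$ possible values $y$. These form a grid
whose mesh tends to 0, so one of them has $F(y)=\max F-o(1)$. Its probability
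is at most 1, whence $Z\geq e^{N\max F-o(N)}$. For every $\varepsilon>0$, it
follows that
\[
\IP\bigl(F(Y)\leq\max F-\varepsilon\bigr)\leq N^{2}e^{-\varepsilon N+o(N)}
\longrightarrow0.
\]
As $F$ is continuous on a compact set, the distance from $Y$ to the set of
maximisers tends to 0 in probability.

\emph{Step 2: the maximisers.} Suppose $\alpha_{1},\alpha_{2}>0$, and put
$\kappa\coloneqq J_{1,2}\sqrt{\alpha_{1}\alpha_{2}}>0$. Let $y,z$ be maximisers
and $r_{\lambda}\coloneqq\sqrt{(y_{\lambda}^{2}+z_{\lambda}^{2})/2}$. Then
\begin{equation}
\begin{split}
0\geq2F(r)-F(y)-F(z)
={} & \kappa\,\bigl[2r_{1}r_{2}-y_{1}y_{2}-z_{1}z_{2}\bigr]\\
 & +\sum_{\lambda}\alpha_{\lambda}
\bigl[\varphi(y_{\lambda}^{2})+\varphi(z_{\lambda}^{2})-2\varphi(r_{\lambda}^{2})\bigr].
\end{split}
\label{eq:key}
\end{equation}
The first bracket is non-negative by the Cauchy-Schwarz inequality and the
others by convexity, so they all vanish. Strict convexity gives
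$|y_{\lambda}|=|z_{\lambda}|=r_{\lambda}$, and the first bracket then gives
$y_{1}y_{2}=z_{1}z_{2}=r_{1}r_{2}$. Hence $y,z\in\{r,-r\}$. Since $F$ is even,
its maximisers are $\pm m$ for a single $m\in[0,1]^{2}$.

With $v_{\lambda}\coloneqq\sqrt{\alpha_{\lambda}}\,y_{\lambda}$, we have
$F(y)=\frac{1}{2}v^{\top}(J-I)v+O(|y|^{4})$. As $J$ has an eigenvalue greater
than 1, $F$ takes positive values, so $m\neq0$. If $m_{1}=0<m_{2}$, then
$\partial_{1}F(m)=\kappa m_{2}>0$, contradicting maximality. The case
$m_{2}=0<m_{1}$ is symmetric, so $m_{1},m_{2}>0$. By Step 1,
$YY^{\top}\rightarrow mm^{\top}$ in probability, and bounded convergence gives
$\tilde{m}\rightarrow mm^{\top}$.

\emph{Step 3: a group of vanishing relative size.} It remains to consider,
say, $\alpha_{2}=1$. Then $F=J_{2,2}u/2-\varphi(u)$ with $u=y_{2}^{2}$. This is
strictly concave in $u$ with slope $(J_{2,2}-1)/2$ at 0. Write its unique
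maximiser as $\mu^{2}$ with $\mu\geq0$. By Step 1,
\begin{equation}
|Y_{2}|\rightarrow\mu\text{ in probability},\qquad\text{and}\qquad
\mu>0\iff J_{2,2}>1.\label{eq:large_group}
\end{equation}
So $\mu>0$ under \eqref{eq:P}. Given all other votes, $X_{1,1}$ has mean
$\tanh h$, where
\[
h\coloneqq J_{1,1}\frac{S_{1}-X_{1,1}}{N_{1}}+J_{1,2}\sqrt{\frac{N_{2}}{N_{1}}}\,Y_{2}.
\]
The first term is bounded and $N_{2}/N_{1}\rightarrow\infty$, so
$Y_{2}\tanh h\rightarrow\mu$ in probability. By symmetry within group 1,
$\IE\,Y_{1}Y_{2}=\IE\,Y_{2}\tanh h\rightarrow\mu$. The inequality
$(\IE\,Y_{1}Y_{2})^{2}\leq\IE\,Y_{1}^{2}\,\IE\,Y_{2}^{2}$ now forces
$\IE\,Y_{1}^{2}\rightarrow1$, and the claim holds with $m=(1,\mu)^{\top}$. \qed

\begin{rem}
Steps 1 and 2 apply to any number $M$ of groups with positive couplings and
positive $\alpha_{\lambda}$. The grid then has at most $N^{M}$ points, and
\eqref{eq:key} has one Cauchy-Schwarz bracket for each pair of groups. Since
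$Y$ and $-Y$ have the same law, the low temperature limit law of $Y$ is
$\frac{1}{2}(\delta_{m}+\delta_{-m})$. In \cite[Theorem 22]{KT22}, this
conclusion is obtained under an additional hypothesis on the number of local
extrema in each orthant.
\end{rem}

\subsection{Proof of Lemma \ref{lem:sharp}}

\subsubsection{Statement 1}

Asymptotic normality implies consistency. Since $\ell$ is not a matrix and
$\tilde{m}\neq0$, consistency of $\hat{J}$ requires $\IP(A_{n})\rightarrow1$,
and consistency of $\hat{m}$ requires $\IP(A_{n})\rightarrow0$. By Section
\ref{subsec:st1}, in either regime the limit is 1 under \eqref{eq:H} and 0
under \eqref{eq:L}. Suppose neither condition holds. Then $\Sigma-I\geq0$ is
singular and $N_{1},N_{2}\geq2$. The matrix $\Gamma$ of Section
\ref{subsec:st3} is non-degenerate, so the probabilities of
$\{\hat{\Sigma}>\Sigma\}$ and $\{\hat{\Sigma}<\Sigma\}$ have positive lower
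limits. The first event implies $A_{n}$ and the second excludes it, so
$\IP(A_{n})$ tends neither to 0 nor to 1.

Condition \eqref{eq:H} fails for every $J$ if $N_{1}=1$. For \eqref{eq:L}, take
any $N_{1},N_{2}\geq2$ and $J=2I$. Then $\Sigma$ is diagonal, and
\[
\Sigma_{\lambda,\lambda}
=\frac{\IE_{0}\,W_{\lambda}^{2}e^{W_{\lambda}^{2}}}{\IE_{0}\,e^{W_{\lambda}^{2}}}
>\IE_{0}\,W_{\lambda}^{2}=1,
\]
because the non-constant variable $W_{\lambda}^{2}$ is positively correlated
with its exponential. By continuity, $\Sigma>I$ persists for small
$J_{1,2}\neq0$. For these low temperature matrices, $\hat{m}$ converges to 0
rather than to $\tilde{m}$.

\subsubsection{Statement 2}

If $J_{1,2}=0$, then $\tilde{m}_{1,2}=0$ by symmetry. Let $J_{1,2}\neq0$. The
proof of \eqref{eq:large_group} did not use the last condition in
\eqref{eq:P}. Hence, if $J_{\lambda,\lambda}\leq1$, then
$\tilde{m}_{\lambda,\lambda}\rightarrow0$ for $\alpha_{\lambda}=1$, whereas the
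limit is positive for $\alpha_{\lambda}=1/2$. If $J_{1,1},J_{2,2}>1$, Step 3
shows that $\tilde{m}_{2,2}$ tends to 1 for $\alpha_{2}=0$ and to $\mu^{2}$ for
$\alpha_{2}=1$. These limits differ, because $\varphi'(u)\rightarrow\infty$ as
$u\rightarrow1$ and so $\mu<1$. \qed

\appendix

\section*{Appendix}

\section{Auxiliary Results}

\begin{thm}[Stochastic Convergence]
Let $\xi_{n},\xi,\eta_{n}$ be random vectors.
\begin{enumerate}
\item If the $\xi_{n}$ are i.i.d.\ and bounded, with mean $a$ and covariance
matrix $V$, then their sample means satisfy $\bar{\xi}_{n}\pto a$ and
$\sqrt{n}\,(\bar{\xi}_{n}-a)\dto\mathcal{N}(0,V)$.
\item If $\xi_{n}\dto\xi$, $\eta_{n}\pto a$ for a constant $a$, and $g$ is
continuous, then $g(\xi_{n},\eta_{n})\dto g(\xi,a)$.
\item If $\xi_{n}\dto\xi$, then $\liminf\IP(\xi_{n}\in O)\geq\IP(\xi\in O)$ for
every open set $O$, and $\IE\,g(\xi_{n})\rightarrow\IE\,g(\xi)$ for every
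continuous $g$ such that the $g(\xi_{n})$ are uniformly integrable.
\end{enumerate}
\end{thm}

\begin{proof}
See \cite[Chapter 2]{vdV}.
\end{proof}

\begin{thm}[Fair Coins]
Let $R_{k}$ be a sum of $k$ independent variables, each uniform on $\{-1,1\}$.
Then $\IP_{0}(|R_{k}|\geq t\sqrt{k})\leq2e^{-t^{2}/2}$ for all $t\geq0$.
Uniformly over the possible values $s$ of $R_{k}/k$, and with $0\ln0=0$,
\begin{equation}
\ln\IP_{0}(R_{k}=ks)
=-k\left(\frac{1+s}{2}\ln(1+s)+\frac{1-s}{2}\ln(1-s)\right)+O(\ln(k+1)).
\label{eq:stirling}
\end{equation}
\end{thm}

\begin{proof}
The first claim is Hoeffding's inequality \cite{Hoeffding}. For the second,
insert $\ln j!=j\ln j-j+O(\ln(j+1))$ into $2^{-k}\binom{k}{k(1+s)/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFGT} M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth.
Reconstructing the probability measure of a multi-group Curie-Weiss model with
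interacting groups. arXiv:2607.21662, 2026.

\bibitem{BNT} M. Ballesteros, I. Naumkin, and G. Toth. Reconstructing the
probability measure of a Curie-Weiss model observing the realisations of a
subset of spins. arXiv:2508.03452, 2025.

\bibitem{BBL} R. Benguria, H. Brezis, and E. H. Lieb. The
Thomas-Fermi-von Weizs\"acker theory of atoms and molecules.
\emph{Comm. Math. Phys.}, 79:167--180, 1981.

\bibitem{BFMST} D. Bonheure, J. F\"oldes, E. Moreira dos Santos, A. Salda\~na,
and H. Tavares. Paths to uniqueness of critical points and applications to
partial differential equations. \emph{Trans. Amer. Math. Soc.},
370:7081--7127, 2018.

\bibitem{Ellis} R. S. Ellis. \emph{Entropy, Large Deviations, and Statistical
Mechanics}. Springer, 1985.

\bibitem{FC} M. Fedele and P. Contucci. Scaling limits for multispecies
statistical mechanics mean-field models. arXiv:1011.3216, 2010.

\bibitem{FVC} M. Fedele, C. Vernia, and P. Contucci. Inverse problem
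robustness for multi-species mean-field spin models. \emph{J. Phys. A},
46:065001, 2013.

\bibitem{GC} I. Gallo and P. Contucci. Bipartite mean field spin systems.
Existence and solution. arXiv:0710.0800, 2007.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KT20} W. Kirsch and G. Toth. Two groups in a Curie-Weiss model with
heterogeneous coupling. arXiv:1806.06708, 2018.

\bibitem{KT22} W. Kirsch and G. Toth. Limit theorems for multi-group
Curie-Weiss models via the method of moments. arXiv:2102.05903, 2021.

\bibitem{KLSS} H. Kn\"opfel, M. L\"owe, K. Schubert, and A. Sinulis.
Fluctuation results for general block spin Ising models. arXiv:1902.02080,
2019.

\bibitem{Kr} M. A. Krasnosel'skii. \emph{Positive Solutions of Operator
Equations}. Noordhoff, 1964.

\bibitem{MN} P.-L. M\'eliot and A. Nikeghbali. Mod-Gaussian convergence and
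its applications for models of statistical mechanics. arXiv:1409.2849, 2014.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.

\end{thebibliography}

\end{document}
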